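# The Complexity of Strong Equivalence in Answer Set Programming with Hidden Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strong equivalence of ground normal programs with linear constraints over the unbounded integers, when some atoms and integer variables are hidden from the context and from the user. A program is *finitary* if, in every context, each visible solution comes from finitely many answer sets. We prove that if these numbers differ for two finitary programs, then they differ for a context and a solution of polynomial size. As a consequence, deciding whether the answer sets of two finitary programs correspond one-to-one in every context is $\mathsf{C_=P}$-complete, and hence possible in polynomial space. For the same programs, the weaker requirement of having the same visible solutions is $\mathsf{coNEXP}$-complete, and its counterexamples can be exponentially long. The requirement that one program never has more answer sets than the other is undecidable. The first two results belong to a dichotomy covering every nontrivial additive congruence on the counts. Without finitarity, both equivalences are $\mathsf{coNEXP}$-complete.

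## 1 Introduction

Constraint Answer Set Programming (CASP; Lierler 2023) combines nonmonotonic rules with arithmetic. Its encodings are often rewritten, by hand or by tools, and one wants to know that the rewritten part can stand in for the original in every program. This property is *strong equivalence* (Lifschitz et al. 2001). Cabalar et al. (2025) characterized it for CASP by equivalence in the logic of Here-and-There with constraints ($\mathrm{HT}_c$; Cabalar et al. 2016).

Their criterion compares the values of all variables. Many rewritings, however, introduce variables of their own. For instance, the system `flingo` (Cabalar et al. 2026) translates conditional terms into the language of `clingcon` (Banbara et al. 2017) by adding fresh atoms and fresh integer variables. Such a rewriting can only be correct once these variables are hidden.

To see the problem, take a job that must start by minute `due`, and that is `late` if it starts at 10:00 or afterwards. Program $P$ chooses the starting minute:

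```
&sum{y} >= 0.    &sum{y; -1*due} <= 0.
late :- &sum{y} >= 600.
```

Program $Q$ chooses an hour and a minute instead:

```
&sum{h} >= 0.    &sum{m} >= 0.    &sum{m} <= 59.
&sum{60*h; m; -1*due} <= 0.
late :- &sum{h} >= 10.
```

Only `due` and `late` are visible. Let $Q'$ be $Q$ with 60 in place of 59. As we show in Section 3, all three programs have the same visible solutions in every context. Programs $P$ and $Q$ also produce each solution equally often, whereas $Q'$ produces some of them more often. Which of these properties can be decided, and at what cost?

Our main result, stated in Section 6, answers this question for ground normal programs with linear constraints over $\mathbb Z$. Suppose that each visible solution has finitely many hidden completions in every context. No bound on their number is required. Then the complexity is as follows.

| Requirement in every context | Complexity |
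|---|---|
| same number of answer sets for each visible solution | $\mathsf{C_=P}$-complete |
| same visible solutions | $\mathsf{coNEXP}$-complete |
| at most as many answer sets for each visible solution | undecidable |

Thus the strictest requirement reduces to comparing the model counts of two propositional formulas, although it ranges over infinitely many contexts and infinitely many integer values. The reason is that its counterexamples have polynomial size (Section 5). This rests on a description of contexts by finite tests (Section 3) and on a cut-off theorem for counting solutions of linear systems (Section 4). The cut-off theorem has consequences outside logic programming. For example, Presburger sentences $\forall x\,\exists! y\,\varphi$ with quantifier-free $\varphi$ are decidable in $\Pi_2^{\mathsf P}$, while those of the form $\forall x\,\exists y\,\varphi$ are $\mathsf{coNEXP}$-complete.

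Both forms of equivalence come from propositional answer set programming. Eiter et al. (2005) studied equivalence under projection, and Bomanson et al. (2020) studied the one-to-one version. Janhunen and Oikarinen (2007) observed that one-to-one correspondences involve model counting. In these settings a program has finitely many interpretations. On the arithmetic side, Presburger counting functions are piecewise quasi-polynomials (Woods 2015), and equal ones are related by a definable bijection (Cluckers and Halupczok 2018). We know of no earlier polynomial bound on the first point where two of them differ when the number of variables is part of the input. Our lower bounds are direct reductions from known problems; the main work lies in the upper bounds.

## 2 The Logic of Here-and-There with Linear Constraints

Let $\mathcal X$ be a set of variables, each of which is a *regular atom* or an *integer variable*. A *valuation* is a partial function on $\mathcal X$ that maps regular atoms to *true* and integer variables to $\mathbb Z$. We write $\mathit{dom}(v)$ for its domain and $v|_Y$ for its restriction to $Y$. Valuations are compared by inclusion, as sets of pairs, and $\subset$ is strict inclusion.

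A *constraint atom* $c$ is a regular atom or a *linear constraint*
$$k_1x_1+\dots+k_jx_j\prec k_0,$$
where $j\ge1$, the $k_i$ are integers, and ${\prec}\in\{\le,<,=,\ne,>,\ge\}$. Its set of variables is $\mathit{vars}(c)$. A valuation satisfies $c$ if it defines all of $\mathit{vars}(c)$ and, in the linear case, makes the comparison true. We let $\mathit{def}(x)$ stand for $x$ if $x$ is a regular atom, and for $0x=0$ otherwise.

Formulas are built from constraint atoms and $\bot$ with $\wedge,\vee,\to$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A *theory* is a set of formulas. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$. It never satisfies $\bot$, it treats $\wedge$ and $\vee$ classically, and

- $\langle h,t\rangle\models c$ if $h$ satisfies $c$;
- $\langle h,t\rangle\models\varphi\to\psi$ if $\langle v,t\rangle\not\models\varphi$ or $\langle v,t\rangle\models\psi$ for both $v=h$ and $v=t$.

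Satisfaction of a formula depends only on the variables occurring in it, and $\langle h,t\rangle\models\neg\varphi$ iff $\langle t,t\rangle\not\models\varphi$. Moreover,
$$\langle h,t\rangle\models c\quad\text{iff}\quad t\text{ satisfies }c\ \text{ and }\ \mathit{vars}(c)\subseteq \mathit{dom}(h).\tag{1}$$
A valuation $t$ is a *stable model* of a theory $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and there is no $h\subset t$ with $\langle h,t\rangle\models\Gamma$.

A *program* is a finite set of rules $\ell_1\wedge\dots\wedge\ell_j\to b$. Here $b$ is a constraint atom or $\bot$, and each $\ell_i$ has the form $c$, $\neg c$ or $\neg\neg c$. A *clingcon program* is a program that contains the fact $\mathit{def}(x)$ for each of its integer variables, including all visible ones. We leave these facts implicit in examples.

Cabalar et al. (2025) translate logic programs with linear theory atoms into programs of our kind, so that answer sets become stable models. Their domain axioms are built into our two sorts of variables. As in their work, integer variables range over all of $\mathbb Z$.

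## 3 Strong Equivalence with Hidden Variables

Throughout, $V$ and $U$ are disjoint finite sets of variables, called *visible* and *hidden*, and $\Gamma,\Gamma'$ are finite theories over $V\cup U$. We write $n$ for the total size of $\Gamma,\Gamma',V,U$, with numbers in binary.

A *context* is any theory in which no hidden variable occurs. It may have variables of its own and, as in Cabalar et al. (2025), it need not be a program. For a context $\Delta$ and a valuation $w$ that defines no hidden variable, let
$$\#(\Gamma\cup\Delta,w)\in\mathbb N\cup\{\infty\}$$
be the number of stable models $t$ of $\Gamma\cup\Delta$ with $t|_{\mathcal X\setminus U}=w$.

**Definition 1 (Strong comparisons).** Consider the numbers $\#(\Gamma\cup\Delta,w)$ and $\#(\Gamma'\cup\Delta,w)$ for all $\Delta$ and $w$.

1. $\Gamma$ and $\Gamma'$ are *visibly strongly equivalent* if these numbers are always equal.
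2. They are *projectively strongly equivalent* if the numbers are always both zero or both nonzero.
3. $\Gamma$ is *dominated* by $\Gamma'$ if the first number never exceeds the second.

A pair $(\Delta,w)$ that violates a requirement is a *witness* against it.

For $U=\emptyset$, the first two notions are ordinary strong equivalence.

**Definition 2 (Ambiguity).** $\Gamma$ is *finitary* if $\#(\Gamma\cup\Delta,w)$ is always finite. It is *$k$-ambiguous* if this number is always at most $k$.

For example, a theory is finitary if it bounds each hidden integer variable above and below by linear expressions in the visible variables.

Counts are added up when a visible variable is later hidden, so it is natural to compare them by a congruence of $(\mathbb N,+)$. These congruences are equality and the relations $\approx_{q,p}$ for $q\ge0$ and $p\ge1$, where
$$a\approx_{q,p}b\quad\text{iff}\quad \min(a,q)=\min(b,q)\ \text{ and }\ a\equiv b \pmod p.\tag{2}$$
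Two finitary theories are *strongly $\approx$-equivalent* if the two numbers in Definition 1 are always related by $\approx$. Projective strong equivalence is the case $\approx_{1,1}$.

We now describe what a context can observe. The following notion adapts the semantic structures of Eiter et al. (2005) and Bomanson et al. (2020) to $\mathrm{HT}_c$.

**Definition 3 (Candidates and tests).** A valuation $t$ is a *candidate* of a theory $\Theta$ if $\langle t,t\rangle\models\Theta$ and no $h\subset t$ with $h|_V=t|_V$ satisfies $\langle h,t\rangle\models\Theta$. Its *profile* is
$$\sigma_\Theta(t)=\{\mathit{dom}(h)\cap V\mid h\subset t,\ \langle h,t\rangle\models\Theta\}.$$
A *test* is a pair $(v,\mathcal Z)$, where $v$ is a valuation with $\mathit{dom}(v)\subseteq V$ and $\mathcal Z$ is a family of proper subsets of $\mathit{dom}(v)$. We let $N_\Gamma(v,\mathcal Z)$ be the number of candidates $t$ of $\Gamma$ with $t|_V=v$ and $\sigma_\Gamma(t)\cap\mathcal Z=\emptyset$.

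A candidate of $\Gamma$ defines only variables in $V\cup U$. The profile of a candidate $t$ consists of proper subsets of $\mathit{dom}(t)\cap V$.

**Proposition 1.**

1. If $w$ is a candidate of the context $\Delta$, then $\#(\Gamma\cup\Delta,w)=N_\Gamma(w|_V,\sigma_\Delta(w))$. Otherwise $\#(\Gamma\cup\Delta,w)=0$.
2. For every test $(v,\mathcal Z)$, there is a context of size $O((|\mathcal Z|+1)(|V|+1))$ that has $v$ as a candidate with profile $\mathcal Z$.

*Proof.* For item 1, let $t|_{\mathcal X\setminus U}=w$ and put $t_1=t|_{V\cup U}$. The valuations $h\subseteq t$ correspond to the pairs $h_1\subseteq t_1$, $h_2\subseteq w$ that agree on $V$. Under this correspondence, $\langle h,t\rangle\models\Gamma\cup\Delta$ iff $\langle h_1,t_1\rangle\models\Gamma$ and $\langle h_2,w\rangle\models\Delta$.

Suppose that $\langle t,t\rangle\models\Gamma\cup\Delta$. A model $\langle h,t\rangle$ with $h\subset t$ and $h|_V=t|_V$ exists iff $t_1$ is not a candidate of $\Gamma$ or $w$ is not a candidate of $\Delta$. If both are candidates, a model with $h|_V\subset t|_V$ exists iff their profiles intersect. Hence $t$ is stable iff $t_1$ and $w$ are candidates with disjoint profiles.

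For item 2, let $D=\mathit{dom}(v)$, and for $H\subseteq D$ put
$$\chi_H=\bigwedge_{x\in H}\mathit{def}(x)\ \wedge\ \Big(\bigvee_{x\in D\setminus H}\mathit{def}(x)\to\bigwedge_{x\in D}\mathit{def}(x)\Big).$$
Then $\langle h,v\rangle\models\chi_H$ iff $\mathit{dom}(h)$ is $H$ or $D$. The disjunction of the $\chi_H$ for $H\in\mathcal Z\cup\{D\}$ is the required context. ∎

Consequently, each of our comparisons holds iff it holds between $N_\Gamma$ and $N_{\Gamma'}$ on all tests. Taking $\mathcal Z=\emptyset$, we also see that $\Gamma$ is finitary iff each $v$ is the visible part of finitely many candidates.

Let us return to the example. A candidate of $P$ has profile $\{\{\mathtt{due}\}\}$ if `late` is true although $\mathtt y<600$. Otherwise its profile is empty. The map $(\mathtt h,\mathtt m)\mapsto60\mathtt h+\mathtt m$ is a bijection from the candidates of $Q$ to those of $P$ that preserves visible parts and profiles. Hence $P$ and $Q$ are visibly strongly equivalent.

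For $\mathtt{due}=60$ with `late` undefined, $P$ has 61 candidates and $Q'$ has 62. These two programs are nevertheless projectively strongly equivalent. For both, a test containing $\{\mathtt{due}\}$ has a nonzero count iff $\mathtt{due}\ge600$, and any other test has a nonzero count iff $\mathtt{due}\ge0$.

Our lower bounds use the following encoding.

**Proposition 2.** Let $\varphi(x,y)$ be a Boolean combination of linear constraints in two tuples $x,y$ of integer variables. One can construct a clingcon program $P_\varphi$ of linear size, with visible variables $x$, such that $N_{P_\varphi}(v,\mathcal Z)$ is the number of integer tuples $y$ satisfying $\varphi(v,y)$. The number is $0$ if $v$ leaves a visible variable undefined.

*Proof.* Push negations into the constraints and introduce a hidden atom $a_\psi$ for each subformula $\psi$. Use the rules $c\to a_c$ for constraints $c$, the rules
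$$a_\psi\wedge a_\chi\to a_{\psi\wedge\chi},\qquad a_\psi\to a_{\psi\vee\chi},\qquad a_\chi\to a_{\psi\vee\chi},$$
and $\neg a_\varphi\to\bot$. Because of the facts $\mathit{def}(x_i)$, every model $\langle h,t\rangle$ has $h|_V=t|_V$. So the candidates are the stable models, and their profiles are empty. Each solution of $\varphi$ extends to exactly one stable model, and there are no others. ∎

## 4 Counting the Solutions of Linear Systems

This section proves the arithmetic result behind our upper bounds. We first recall how the solutions of a linear system decompose, then prove the cut-off theorem, and finally express $N_\Gamma$ in terms of linear systems.

### 4.1 Linear systems

For $m,K\ge1$, an *$(m,K)$-system* is a set $S\subseteq\mathbb N^{m'}$ with $m'\le m$, given by finitely many inequalities $a\cdot u\le b$ whose entries are integers of absolute value at most $K$. The first $d$ coordinates are *visible*, and $\bar u$ denotes the visible part of $u$. The *fiber* over $x\in\mathbb N^d$ is $\{u\in S\mid\bar u=x\}$, and $c_S(x)$ is its cardinality. The system is *thin* if all fibers are finite. We put
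$$\Lambda=(mK)^m,\qquad B(x)=\Lambda\,(m+1+\|x\|_1).$$

The next two lemmas follow from the classical triangulation method (Stanley 2012, Section 4.5). We prove them in the appendix because we need the bounds.

**Lemma 1.** Every $(m,K)$-system is a finite disjoint union of sets
$$\{u_0+n_1g_1+\dots+n_rg_r\mid n_1,\dots,n_r\in\mathbb N\},\qquad r\le m.$$
Here $u_0$ has entries in $\{0,\dots,(m+1)\Lambda\}$. The vectors $g_i$ are linearly independent, have entries in $\{0,\dots,\Lambda\}$, and satisfy $a\cdot g_i\le0$ for every inequality $a\cdot u\le b$ of the system.

**Lemma 2.** Let $S$ be an $(m,K)$-system.

1. Every nonempty fiber over $x$ has a point with entries at most $B(x)$. If $S$ is thin, all points of the fiber have this property.
2. $S$ is not thin iff it is nonempty and there is a vector $g\ne0$ with entries in $\{0,\dots,\Lambda\}$ such that $\bar g=0$ and $a\cdot g\le0$ for all its inequalities. In this case, every nonempty fiber is infinite.

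### 4.2 A cut-off for counting functions

Congruence modulo $0$ means equality.

**Theorem 1 (Cut-off).** Let $p\in\{0,2,3,\dots\}$, and let
$$f=\alpha_1c_{S_1}+\dots+\alpha_sc_{S_s},$$
where the $\alpha_j$ are integers and the $S_j$ are thin $(m,K)$-systems with $d$ visible coordinates. If $f(x)\not\equiv0\pmod p$ for some $x$, then this holds for some $x$ with
$$\|x\|_1\le 2d(m+1)(\Lambda+1)^{d+1}.$$
In particular, the entries of $x$ have $O(dm\log(2mK))$ bits.

*Proof.* We may assume $d\ge1$. Consider the formal power series $F=\sum_x f(x)\zeta^x$ in $\zeta=(\zeta_1,\dots,\zeta_d)$, with coefficients in $\mathbb Z/p\mathbb Z$.

Decompose each $S_j$ by Lemma 1. As $S_j$ is thin, every $g_i$ has $\bar g_i\ne0$. Hence $F$ is a linear combination of series
$$\frac{\zeta^{\bar u_0}}{(1-\zeta^{\bar g_1})\cdots(1-\zeta^{\bar g_r})},\qquad r\le m,\quad\bar g_i\in G=\{0,\dots,\Lambda\}^d\setminus\{0\}.$$
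All these denominators divide the single polynomial
$$E=\prod_{a\in G}(1-\zeta^a)^m,$$
whose total degree is at most $md\Lambda(\Lambda+1)^d$. Since $\|\bar u_0\|_1\le d(m+1)\Lambda$, the product $EF$ is a polynomial of total degree at most $2d(m+1)(\Lambda+1)^{d+1}$.

The constant term of $E$ is $1$, and $F\neq0$. Therefore the nonzero homogeneous component of $F$ of least degree is also a component of $EF$. Any monomial $\zeta^x$ occurring in it gives the required $x$. ∎

The bound does not depend on the number of systems, the number of inequalities, or the coefficients $\alpha_j$. This is essential below, where there are exponentially many systems and the choice among them depends on the context. Bounding a counterexample through a generating function is also the method of Bostan et al. (2020) for unambiguous Parikh automata.

### 4.3 Theories as sums of linear systems

The *forms* of $\Gamma,\Gamma'$ are the integer variables in $V\cup U$ and the expressions $\sum_i k_ix_i-k_0$ of their linear constraints. There are at most $2n$ forms. The *type* of a valuation $t$ over $V\cup U$ consists of $\mathit{dom}(t)$ and the signs, negative, zero or positive, of all forms whose variables $t$ defines. There are at most $2^n3^{2n}\le2^{5n}$ types.

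By (1), whether $\langle t|_H,t\rangle\models\Gamma$ depends only on $H$ and the type of $t$. Hence being a candidate of $\Gamma$, and the profile of a candidate, depend only on the type. The same holds for $\Gamma'$.

A valuation of type $\theta$ is determined by the absolute values of its integer variables. These vectors form an $(n,2^{n+1})$-system $S_\theta$ with at most $4n$ inequalities. Its visible coordinates are those of the defined visible integer variables. We abbreviate $c_{S_\theta}$ to $c_\theta$.

The *orthant* of a valuation $v$ over $V$ consists of $\mathit{dom}(v)$ and the signs of its integer values. Within an orthant $o$, we identify $v$ with its vector $x\in\mathbb N^d$ of absolute values. Let $T(\Gamma,o,\mathcal Z)$ be the set of types of candidates of $\Gamma$ whose visible part lies in $o$ and whose profile is disjoint from $\mathcal Z$. Then
$$N_\Gamma(v,\mathcal Z)=\sum_{\theta\in T(\Gamma,o,\mathcal Z)}c_\theta(x).\tag{3}$$
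The right-hand side vanishes on vectors $x$ that represent no valuation in $o$. If $\Gamma$ is finitary, all systems in (3) are thin.

## 5 Small Witnesses

A test can be large in two ways: $\mathcal Z$ can have exponentially many members, and $v$ can have large values. Theorem 1 deals with the values. For $\mathcal Z$, we use a halving argument known from zero-testing of sparse polynomials (Clausen et al. 1991; Roth and Benedek 1991).

**Lemma 3.** Let $\mathcal S$ be a finite nonempty family of sets, and let $\mu$ assign to each member a nonzero element of an abelian group. Then some $\mathcal Z\subseteq\bigcup\mathcal S$ with $|\mathcal Z|\le\log_2|\mathcal S|$ satisfies
$$\sum_{\sigma\in\mathcal S,\ \sigma\cap\mathcal Z=\emptyset}\mu(\sigma)\ne0.$$

*Proof.* While at least two members remain, choose an element that belongs to some but not all of them. It splits the remaining members into two parts; keep a part of least size. This yields sets $\mathcal Z_0,\mathcal Z_1$ of total size at most $\log_2|\mathcal S|$ such that exactly one $\sigma^*\in\mathcal S$ avoids $\mathcal Z_0$ and contains $\mathcal Z_1$. By inclusion–exclusion,
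$$\mu(\sigma^*)=\sum_{\mathcal Y\subseteq\mathcal Z_1}(-1)^{|\mathcal Y|}\sum_{\sigma\cap(\mathcal Z_0\cup\mathcal Y)=\emptyset}\mu(\sigma).$$
One of the inner sums is therefore nonzero. ∎

**Theorem 2 (Small witnesses).** Let $\Gamma,\Gamma'$ be finitary, and let $p\in\{0,2,3,\dots\}$. If $N_\Gamma\not\equiv N_{\Gamma'}\pmod p$ on some test, then this holds on a test $(v,\mathcal Z)$ in which $|\mathcal Z|\le5n+1$ and all values of $v$ have $O(n^3)$ bits.

*Proof.* Suppose the counts differ on $(v_0,\mathcal Z_0)$. For a profile $\sigma$, let $\mu(\sigma)\in\mathbb Z/p\mathbb Z$ be the number of candidates of $\Gamma$ with visible part $v_0$ and profile $\sigma$, minus the corresponding number for $\Gamma'$. For every test $(v_0,\mathcal Z)$,
$$N_\Gamma(v_0,\mathcal Z)-N_{\Gamma'}(v_0,\mathcal Z)\equiv\sum_{\sigma\cap\mathcal Z=\emptyset}\mu(\sigma)\pmod p.$$
So the support of $\mu$ is nonempty. It has at most $2^{5n+1}$ members, since each type determines at most one profile for each theory. Lemma 3 yields a test $(v_0,\mathcal Z)$ with $|\mathcal Z|\le5n+1$ on which the counts differ.

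Now fix this $\mathcal Z$ and the orthant of $v_0$. By (3), the difference of the counts is an integer combination of counting functions of thin $(n,2^{n+1})$-systems. Apply Theorem 1 with $d\le n$. ∎

By Proposition 1, finitary theories that are not visibly strongly equivalent thus have a witness of polynomial size. By Lemma 2, the hidden values involved also have $O(n^3)$ bits.

Projective equivalence behaves differently. Its witnesses are governed by the ambiguity, much as for finite automata (Stearns and Hunt 1985).

**Theorem 3.**

1. Let $\Gamma'$ be $k$-ambiguous, with $k\ge1$, and suppose that $N_\Gamma>0=N_{\Gamma'}$ on some test. Then there is such a test with $|\mathcal Z|\le k$, together with a candidate of $\Gamma$ counted by it, all of whose values have $O(kn^2(n+\log k))$ bits.
2. For every $k\ge2$, there are $k$-ambiguous clingcon programs of size $O(\log^2k)$ that are not projectively strongly equivalent, and for which every witness gives a visible variable a value of at least $2^{k-1}$.

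*Proof.* For item 1, let $(v,\mathcal Z)$ be such a test, with orthant $o$. Let $\theta$ be the type of a candidate of $\Gamma$ counted by it. Theory $\Gamma'$ has at most $k$ candidates with visible part $v$, and each of their profiles meets $\mathcal Z$. Keeping one member of $\mathcal Z$ for each, we may assume $|\mathcal Z|\le k$.

Let $N'(x)$ be the sum (3) for $\Gamma'$, $o$ and $\mathcal Z$. It takes values in $\{0,\dots,k\}$. Consider
$$f(u)=\mathbf 1_{S_\theta}(u)\prod_{j=1}^k\big(j-N'(\bar u)\big).$$
Then $f(u)\ne0$ iff $u\in S_\theta$ and $N'(\bar u)=0$, so $f$ is not identically zero. Expanding the product writes $f$ as an integer combination of functions
$$\mathbf 1_{S_\theta}(u)\,c_{\theta_1}(\bar u)\cdots c_{\theta_j}(\bar u),\qquad j\le k.$$
Each is the counting function of a thin $((k+1)n,2^{n+1})$-system. In this system all coordinates of $u$ are visible, and each factor $c_{\theta_i}$ has its own copy of the hidden coordinates. Theorem 1 gives the required $u$.

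For item 2, apply Proposition 2 with one visible variable $x$. Let $\varphi$ be $x\ge1$. With $i$ ranging over $0,\dots,\lfloor\log_2k\rfloor$, let $\varphi'$ be the conjunction of $x\ge1$ and
$$\bigwedge_i\big((b_i=0\wedge z_i=0)\vee(b_i=1\wedge z_i=y)\big),\qquad 2\le e\le k,\qquad 1\le x-\sum_i2^iz_i<e,$$
where $e$ abbreviates $\sum_i2^ib_i$. The first condition gives $\sum_i2^iz_i=ey$. So for $x\ge1$, formula $\varphi'$ has exactly one solution for each $e\in\{2,\dots,k\}$ that does not divide $x$.

Hence $P_\varphi$ and $P_{\varphi'}$ differ projectively exactly at the positive multiples of $\mathrm{lcm}(1,\dots,k)$. This number is at least $2^{k-1}$ (Farhi 2009). ∎

Thus finitary programs of size $n$ can require projective witnesses with $2^{\Omega(\sqrt n)}$ bits.

## 6 Complexity

The class $\mathsf{GapP}$ consists of the differences of two $\#\mathsf P$ functions. The class $\mathsf{C_=P}$ consists of the languages $\{I\mid\gamma(I)=0\}$ with $\gamma\in\mathsf{GapP}$. For $p\ge2$, the class $\forall{\cdot}\mathsf{coMod}_p\mathsf P$ consists of the languages
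$$\{I\mid\gamma(I,z)\equiv0\ (\mathrm{mod}\ p)\text{ for all bit strings }z\text{ of a given polynomial length}\}$$
with $\gamma\in\mathsf{GapP}$. Both classes lie in $\mathsf{PSPACE}$, and hence in $\mathsf{coNEXP}$. Completeness refers to polynomial-time many-one reductions. The proofs for this section are in the appendix, where we also show that finitarity of a program can be checked in $\mathsf{coNP}$.

**Theorem 4 (Main Result).** Fix a congruence $\approx$ of $(\mathbb N,+)$ that does not identify all numbers. Deciding whether two finitary programs are strongly $\approx$-equivalent is

1. $\mathsf{C_=P}$-complete if $\approx$ is equality, that is, for visible strong equivalence;
2. $\forall{\cdot}\mathsf{coMod}_p\mathsf P$-complete if $\approx$ is $\approx_{0,p}$ with $p\ge2$;
3. $\mathsf{coNEXP}$-complete in all other cases, including projective strong equivalence.

The lower bounds hold for clingcon programs.

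Cases 1 and 2 are exactly the congruences that allow cancellation, meaning that $a+c\approx b+c$ implies $a\approx b$. Cancellation lets us compare two programs through the single function $N_\Gamma-N_{\Gamma'}$, to which Theorem 1 applies.

Case 3 limits any extension of the method of Cabalar et al. (2025). Equivalence of finite theories in $\mathrm{HT}_c$ with linear constraints is in $\mathsf{coNP}$, because by Lemma 1 every nonempty type contains a valuation of polynomial size. Since $\mathsf{coNP}\ne\mathsf{coNEXP}$ by the nondeterministic time hierarchy theorem, projective strong equivalence has no polynomial-time many-one reduction to it.

The next result drops the restrictions to programs and to finite counts.

**Theorem 5.**

1. For finitary theories, visible strong equivalence is $\mathsf{C_=P^{NP}}$-complete.
2. For arbitrary finite theories, visible and projective strong equivalence are both $\mathsf{coNEXP}$-complete. The lower bounds hold for clingcon programs.

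Equality of counts is therefore always decidable. An inequality between counts, as one would like to verify after breaking symmetries, is not.

**Theorem 6.** Domination is $\Pi^0_1$-complete, and hence undecidable. This holds even for finitary clingcon programs whose constraints, apart from the $\mathit{def}$ facts, compare a variable with a constant or with another variable.

Auxiliary variables are often determined by the visible ones, or nearly so. In that case Theorem 3 removes the exponential cost of projection.

**Corollary 1.** Projective strong equivalence of $k$-ambiguous programs, with $k$ given in unary, is in $\Pi_2^{\mathsf P}$.

Finally, Proposition 2 transfers our results to arithmetic.

**Corollary 2.** Let $\varphi,\varphi'$ range over Boolean combinations of linear constraints over $\mathbb Z$, with any number of variables.

1. Given $\varphi(x,y)$ and $\varphi'(x,y')$ with finitely many solutions for each $x$, deciding whether they have equally many solutions for every $x$ is $\mathsf{C_=P}$-complete.
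2. The truth of $\forall x\,\exists!y\,\varphi(x,y)$, where $x$ and $y$ are tuples, is decidable in $\Pi_2^{\mathsf P}$.

## 7 Conclusion

We have classified the complexity of strong equivalence for ground programs with linear integer constraints and hidden variables. For finitary programs, a failure of one-to-one correspondence always has a polynomial witness, so two propositional model counts suffice to verify a rewriting. Asking only for the same visible solutions makes the problem $\mathsf{coNEXP}$-complete, and asking for an inequality between the counts makes it undecidable.

These results suggest that translations between hybrid languages should preserve the number of answer sets whenever they can, since this makes them easier to verify in the worst case. It remains to be seen whether the $O(n^3)$ bound of Theorem 2 can be lowered enough for a practical checker. The exact complexity of the 1-ambiguous case is also open.

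## References

- Banbara, M., Kaufmann, B., Ostrowski, M., and Schaub, T. 2017. Clingcon: The next generation. *Theory and Practice of Logic Programming* 17(4).
- Bomanson, J., Janhunen, T., and Niemelä, I. 2020. Applying visible strong equivalence in answer-set program transformations. *ACM Transactions on Computational Logic*. doi:10.1145/3422361.
- Bostan, A., Carayol, A., Koechlin, F., and Nicaud, C. 2020. Weakly-unambiguous Parikh automata and their link to holonomic series. *ICALP*.
- Boudet, A. and Comon, H. 1996. Diophantine equations, Presburger arithmetic and finite automata. *CAAP*.
- Cabalar, P., Fandinno, J., Schaub, T., and Wanko, P. 2025. Strong equivalence in answer set programming with constraints. arXiv:2502.04302.
- Cabalar, P., Fandinno, J., Schaub, T., and Wanko, P. 2026. flingo: Instilling ASP expressiveness into linear integer constraints. arXiv:2602.09620.
- Cabalar, P., Kaminski, R., Ostrowski, M., and Schaub, T. 2016. An ASP semantics for default reasoning with constraints. *IJCAI*.
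- Clausen, M., Dress, A., Grabmeier, J., and Karpinski, M. 1991. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. *Theoretical Computer Science* 84(2).
- Cluckers, R. and Halupczok, I. 2018. Definable sets up to definable bijections in Presburger groups. *Transactions of the London Mathematical Society* 5(1).
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.
- Eiter, T., Tompits, H., and Woltran, S. 2005. On solution correspondences in answer-set programming. *IJCAI*.
- Farhi, B. 2009. An identity involving the least common multiple of binomial coefficients and its application. *American Mathematical Monthly* 116(9).
- Fenner, S., Fortnow, L., and Kurtz, S. 1994. Gap-definable counting classes. *Journal of Computer and System Sciences* 48(1).
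- Grädel, E. 1989. Dominoes and the complexity of subclasses of logical theories. *Annals of Pure and Applied Logic* 43(1).
- Haase, C. 2014. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*.
- Haase, C., Krishna, S. N., Madnani, K., Mishra, O. S., and Zetzsche, G. 2024. An efficient quantifier elimination procedure for Presburger arithmetic. *ICALP*. arXiv:2405.01183.
- Hemaspaandra, L. and Vollmer, H. 1995. The satanic notations: Counting classes beyond #P and other definitional adventures. *SIGACT News* 26(1).
- Ioannidis, Y. and Ramakrishnan, R. 1995. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems* 20(3).
- Janhunen, T. and Oikarinen, E. 2007. Automated verification of weak equivalence within the smodels system. *Theory and Practice of Logic Programming* 7(6).
- Lierler, Y. 2023. Constraint answer set programming: Integrational and translational (or SMT-based) approaches. *Theory and Practice of Logic Programming* 23(1).
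- Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2(4).
- Matiyasevich, Y. 1993. *Hilbert's Tenth Problem*. MIT Press.
- Roth, R. and Benedek, G. 1991. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM Journal on Computing* 20(2).
- Stanley, R. 2012. *Enumerative Combinatorics*, Volume 1, 2nd edition. Cambridge University Press.
- Stearns, R. and Hunt, H. 1985. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM Journal on Computing* 14(3).
- Woods, K. 2015. Presburger arithmetic, rational generating functions, and quasi-polynomials. *Journal of Symbolic Logic* 80(2).

## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $S\subseteq\mathbb N^{m'}$ be the system, and consider the pointed cone
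$$C=\{(u,s)\in\mathbb R^{m'+1}\mid u\ge0,\ s\ge0,\ a\cdot u\le bs\text{ for every inequality of }S\}.$$
The points of $S$ correspond to the integer points of $C$ with last coordinate $1$.

Each extreme ray of $C$ is cut out by $m'$ linearly independent tight constraints. By Cramer's rule, it has an integer generator with entries at most $m'!\,K^{m'}\le\Lambda$. Every pointed polyhedral cone has a triangulation whose cones are generated by its extreme rays (Stanley 2012, Section 4.5). The relative interiors of these simplicial cones, including all their faces, partition $C$.

Take one of them, with linearly independent generators $G_1,\dots,G_j$, where $j\le m'+1$. The integer points of its relative interior are exactly the sums
$$W+n_1G_1+\dots+n_jG_j,\qquad n_i\in\mathbb N,$$
where $W$ is one of the finitely many integer points of the form $\sum_i\lambda_iG_i$ with $0<\lambda_i\le1$. This representation is unique, and the entries of $W$ are at most $(m+1)\Lambda$.

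If all $G_i$ have last coordinate $0$, the cone contributes nothing to $S$. Otherwise every $W$ has a positive last coordinate. A sum then has last coordinate $1$ iff $W$ does and $n_i=0$ for all $G_i$ with positive last coordinate. At most $m$ generators remain, all with last coordinate $0$. Deleting the last coordinate gives the required sets. ∎

*Proof of Lemma 2.* Write a point of the fiber over $x$ as $u_0+\sum_in_ig_i$ by Lemma 1. The coefficients $n_i$ with $\bar g_i\ne0$ have sum at most $\|x\|_1$. Deleting the terms with $\bar g_i=0$ therefore leaves a point of the same fiber with entries at most $B(x)$.

If no $g_i$ in the decomposition has $\bar g_i=0$, then all points obey this bound and $S$ is thin. Otherwise $S$ is nonempty and has a vector $g$ as in item 2. Adding any such $g$ maps each fiber into itself, so every nonempty fiber is infinite and $S$ is not thin. ∎

### A.2 Upper bounds in counting classes

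**Lemma 4.** Given a program $\Gamma$, a valuation $t$ over $V\cup U$ and a test $(t|_V,\mathcal Z)$, one can decide in polynomial time whether $t$ is a candidate with $\sigma_\Gamma(t)\cap\mathcal Z=\emptyset$. For finite theories, this is possible with an $\mathsf{NP}$ oracle.

*Proof.* For theories, both the failure of minimality and membership in the profile are witnessed by a subset of $\mathit{dom}(t)$.

Let $\Gamma$ be a program, and first check that $\langle t,t\rangle\models\Gamma$. For $Y\subseteq\mathit{dom}(t)$, fact (1) shows that $\langle t|_Y,t\rangle\models\Gamma$ iff the following holds for every rule whose body is satisfied by $\langle t,t\rangle$: if $Y$ contains the variables of the unnegated body atoms, then it contains those of the head.

These are Horn conditions. So each $Y\subseteq\mathit{dom}(t)$ has a least superset $\mathit{cl}(Y)\subseteq\mathit{dom}(t)$ satisfying them, computable by forward chaining. Now $t$ is a candidate iff $\mathit{cl}(\mathit{dom}(t)\cap V)=\mathit{dom}(t)$. A set $H\in\mathcal Z$ belongs to its profile iff $\mathit{cl}(H)\cap V=H$. ∎

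A program fails to be finitary iff some candidate has a type whose system is not thin. By Lemmas 1 and 2, this is certified by a candidate of polynomial size and a vector $g$. With Lemma 4, finitarity of programs is in $\mathsf{coNP}$.

*Membership in Theorem 4, items 1 and 2, and Theorem 5, item 1.* By (3) and Lemma 2, all values of a candidate of a finitary theory are bounded in absolute value by $B(x)$, where $x$ represents its visible part. This bound has polynomially many bits in $n$ and the size of $x$. By Lemma 4, $N_\Gamma(v,\mathcal Z)$ is therefore computed by a $\#\mathsf P$ function for finitary programs, and by a $\#\mathsf P^{\mathsf{NP}}$ function for finitary theories.

Let $I=(\Gamma,\Gamma',V,U)$. Encode the tests obeying the bounds of Theorem 2 by bit strings $z$ of polynomial length. Put $\gamma(I,z)=N_\Gamma-N_{\Gamma'}$ on the test encoded by $z$, and $\gamma(I,z)=0$ if $z$ encodes no test. By Theorem 2, the counts agree modulo $p$ on all tests iff $\gamma(I,z)\equiv0\pmod p$ for all $z$. For $p\ge2$, this is the claim.

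For $p=0$, the condition is $\sum_z\gamma(I,z)^2=0$. The class $\mathsf{GapP}$ is closed under products and exponential sums, also relative to an oracle (Fenner et al. 1994). This gives membership in $\mathsf{C_=P}$ and $\mathsf{C_=P^{NP}}$, respectively. ∎

### A.3 Upper bounds in coNEXP

**Lemma 5.** For a finite theory $\Gamma$, the value $N_\Gamma(v,\mathcal Z)\in\mathbb N\cup\{\infty\}$ is computable in time $2^{\mathrm{poly}(n)}$ times a polynomial in the size of $v$.

*Proof.* Enumerate all possible types $\theta$ over the orthant of $v$, and determine candidacy and profile by trying all subsets of the domain. Types without valuations contribute $0$. By (3), it remains to compute $c_\theta(x)$.

Choose the least $L$ with $2^L>B(x)$. Count the points of the fiber with all entries below $2^L$, and those with all entries below $2^{L+1}$. If the fiber is finite, Lemma 2 shows that both counts equal $c_\theta(x)$. If it is infinite, start from a point with entries at most $B(x)$ and repeatedly add the vector $g$ of Lemma 2. This reaches a point included only in the second count.

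The counts are computed digit by digit, as in Boudet and Comon (1996). Write the fiber as $Ay\le b$, with at most $4n$ rows and entries of $A$ bounded by $K=2^{n+1}$. Let $\nu_j(b)$ count the solutions with entries in $[0,2^j)$. Then $\nu_0(b)$ is $1$ if $b\ge0$ and $0$ otherwise, and
$$\nu_j(b)=\sum_{e\text{ a }0/1\text{ vector}}\nu_{j-1}\big(\lfloor(b-Ae)/2\rfloor\big).$$
At depth $i$ of this recursion, each argument is within $nK+1$ of $b/2^i$ in every coordinate. So there are $2^{O(n^2)}$ distinct arguments at each depth, and dynamic programming gives the bound. ∎

We use the following result (Haase et al. 2024, Corollary 3.2). Every existential Presburger formula is equivalent to a Boolean combination of linear inequalities and congruences whose size is at most exponential in that of the formula.

**Lemma 6.** Fix $q\in\{1,2,\dots,\infty\}$. For finite theories, deciding whether $\min(N_\Gamma,q)=\min(N_{\Gamma'},q)$ on all tests is in $\mathsf{coNEXP}$.

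*Proof.* We show that if some test fails, then one of size $2^{\mathrm{poly}(n)}$ fails. Such a test can be guessed and then checked by Lemma 5. The family $\mathcal Z$ always has at most $2^n$ members, so only the values need a bound.

Fix a failing test, with family $\mathcal Z$, orthant $o$ and vector $x_0\in\mathbb N^d$. Let $N,N'$ be the sums (3) for the two theories. Put $q'=q$ if $q$ is finite, and $q'=1$ otherwise.

For each type $\theta$ over $o$ and each $1\le j\le q'$, the condition $c_\theta(x)\ge j$ is expressed by an existential formula of polynomial size. Eliminate the quantifiers from all these formulas. The results have total size $2^{\mathrm{poly}(n)}$, so the product $M$ of all their moduli has $2^{\mathrm{poly}(n)}$ bits.

Let $C$ be the set of $x\in\mathbb N^d$ that are congruent to $x_0$ modulo $M$ in every coordinate and agree with $x_0$ on all inequalities in these formulas. Then $\min(c_\theta,q')$ is constant on $C$ for each $\theta$. Writing
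$$x=(x_0\bmod M)+Mx',\qquad x'\in\mathbb N^d,$$
shows that $\mathbf 1_C$ is the counting function of a thin $(2n,K')$-system, where $K'\ge2^{n+1}$ has $2^{\mathrm{poly}(n)}$ bits. The same holds for $\mathbf 1_C\,c_\theta$ whenever $S_\theta$ is thin. We distinguish three cases.

*Case 1: $q$ is finite.* Both $\min(N,q)$ and $\min(N',q)$ are constant on $C$, so every point of $C$ gives a failing test. Apply Theorem 1 to $\mathbf 1_C$.

*Case 2: $q=\infty$, and exactly one of $N(x_0),N'(x_0)$ is infinite.* By Lemma 2, a sum (3) is infinite at $x$ iff one of its systems is not thin and has a nonempty fiber over $x$. This property is constant on $C$. Again apply Theorem 1 to $\mathbf 1_C$.

*Case 3: $q=\infty$, and both values are finite.* The systems in the two sums that are not thin contribute nothing on $C$. Hence $\mathbf 1_C\,(N-N')$ is an integer combination of the functions $\mathbf 1_C\,c_\theta$ for thin $S_\theta$. It is nonzero at $x_0$, so Theorem 1 applies to it.

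In each case we obtain a failing test whose values have $2^{\mathrm{poly}(n)}$ bits. ∎

Lemma 6 with $q=\infty$ and $q=1$ gives membership in Theorem 5, item 2. For Theorem 4, item 3, the congruence is $\approx_{q,p}$ with $q\ge1$. By (2), it suffices to combine Lemma 6 with the test modulo $p$. That test is trivial for $p=1$, and in $\mathsf{PSPACE}$ otherwise by A.2.

### A.4 Lower bounds

*Hardness in Theorem 4, items 1 and 2.* Let $\gamma=f_1-f_2$ with $f_1,f_2\in\#\mathsf P$. Given $I$, the parsimonious Cook–Levin reduction yields propositional formulas $\varphi_i(z,y)$ with exactly $f_i(I,z)$ satisfying assignments $y$ for each $z$. For item 1, the tuple $z$ is empty.

Represent the propositional variables by integer variables restricted to $\{0,1\}$, and apply Proposition 2 with $z$ visible. The two programs are finitary. Their counts agree modulo $p$ on all tests iff $\gamma(I,z)\equiv0\pmod p$ for all $z$. ∎

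*Hardness in Theorem 5, item 1.* We use Toda's identity $\#\mathsf P^{\mathsf{NP}}=\#{\cdot}\mathsf{coNP}$ (see Hemaspaandra and Vollmer 1995). It implies that for each $f\in\#\mathsf P^{\mathsf{NP}}$ and input $I$, one can construct in polynomial time a DNF formula $\psi(\alpha,\beta)$ such that $f(I)$ is the number of assignments $\alpha$ satisfying $\forall\beta\,\psi$.

Take $V=\emptyset$ and use the saturation technique of Eiter and Gottlob (1995). Represent $\alpha$ by integer variables with the facts $\alpha_i\ge0$ and $\alpha_i\le1$. For regular atoms $\beta_j,\beta'_j,s$, add
$$\beta_j\vee\beta_j',\qquad s\to\beta_j,\qquad s\to\beta'_j,\qquad\neg s\to\bot,$$
and add $T\to s$ for every term $T$ of $\psi$. In $T$, write the literals over $\alpha$ as $\alpha_i=1$ or $\alpha_i=0$, and write $\beta'_j$ for the negation of $\beta_j$.

Every total model defines all these regular atoms. It is stable iff no assignment to $\beta$ falsifies $\psi$. So the theory is finitary and has exactly $f(I)$ stable models. Apply this construction to both parts of a $\mathsf{GapP}^{\mathsf{NP}}$ function. ∎

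*Hardness in Theorem 4, item 3, and Theorem 5, item 2.* Deciding
$$\forall x\in\mathbb N^d\ \exists y\in\mathbb N^e\ \psi(x,y),$$
where $\psi$ is a positive Boolean combination of linear inequalities, is $\mathsf{coNEXP}$-complete (Grädel 1989; Haase 2014).

Let $m=d+e$, and let $K$ bound the entries of $\psi$. If $\psi(x,y)$ holds, then the inequalities of $\psi$ satisfied by $(x,y)$ define an $(m,K)$-system all of whose points satisfy $\psi$. By Lemma 2, we may therefore require $y_j\le B(x)$ for all $j$. For $x\ge0$, this is a linear constraint of polynomial size.

For $\approx_{q,p}$ with $q\ge1$, apply Proposition 2, with $x$ visible, to
$$\varphi:\ \ x\ge0\wedge1\le z\le qp,\qquad\qquad\varphi':\ \ \varphi\wedge\psi\wedge\bigwedge_j0\le y_j\le B(x).$$
Both programs are finitary. For $x\in\mathbb N^d$, their counts are $qp$ and $qp\cdot r(x)$, where $r(x)$ is the number of suitable $y$. On all other tests both counts are $0$. We have $qp\approx_{q,p}qp\cdot r(x)$ iff $r(x)>0$. So the programs are strongly $\approx_{q,p}$-equivalent iff the sentence is true.

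For visible strong equivalence without finitarity, replace $1\le z\le qp$ by $z\ge1$. The first count becomes $\infty$. The second is $\infty$ if $r(x)>0$, and $0$ otherwise. ∎

### A.5 Proof of Theorem 6

Membership in $\Pi_1^0$ follows from Proposition 1 and Lemma 5. For hardness, we represent polynomials by counts, as Ioannidis and Ramakrishnan (1995) did for containment of queries under bag semantics.

Deciding whether a nonzero $R\in\mathbb Z[x_1,\dots,x_d]$ has no root in $\mathbb N^d$ is $\Pi_1^0$-complete (Matiyasevich 1993). Write $R^2=R^+-R^-$, where $R^+$ and $R^-$ have natural coefficients. Then $R$ has no root iff $R^-(x)+1\le R^+(x)$ for all $x\in\mathbb N^d$.

Write a nonzero polynomial with natural coefficients as $M_1+\dots+M_r$, repeating monomials as needed. Let $M_i=x_{i_1}\cdots x_{i_{e_i}}$ and $e=\max_ie_i$. The formula
$$x\ge0\ \wedge\ \bigvee_{i=1}^r\Big(s=i\ \wedge\bigwedge_{j\le e_i}1\le y_j\le x_{i_j}\ \wedge\bigwedge_{e_i<j\le e}y_j=1\Big)$$
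has exactly $M_1(x)+\dots+M_r(x)$ solutions $(s,y)$ for each $x\in\mathbb N^d$, and none for other $x$.

Applying Proposition 2 to the formulas for $R^-+1$ and $R^+$ gives finitary clingcon programs of the stated form. The first is dominated by the second iff $R$ has no root. ∎

### A.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Suppose $\Gamma'$ is $k$-ambiguous. By Theorem 3, the implication $N_\Gamma>0\Rightarrow N_{\Gamma'}>0$ holds on all tests iff the following is true. For every family $\mathcal Z$ and valuation $t$ within the bounds of that theorem, if $t$ is counted by $N_\Gamma(t|_V,\mathcal Z)$, then some $t'$ is counted by $N_{\Gamma'}(t|_V,\mathcal Z)$.

By Lemma 2, such a $t'$ has polynomial size. By Lemma 4, both conditions can be checked in polynomial time. This is a $\Pi_2^{\mathsf P}$ statement, and so is its conjunction with the converse implication. ∎

*Proof of Corollary 2.* Membership in item 1 follows from Proposition 2 and Theorem 4. Hardness is given by the formulas in the first proof of A.4.

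For item 2, the existence of some $x$ with two distinct solutions is an existential linear condition, and so is in $\mathsf{NP}$ by Lemma 1. If there is no such $x$, then $P_\varphi$ is 1-ambiguous. The sentence then holds iff $P_\varphi$ is projectively strongly equivalent to the program consisting of the facts $\mathit{def}(x_i)$, which is also 1-ambiguous. Apply Corollary 1. ∎
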